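# One CountSketch for Constrained Linear Regression: Tight Trade-offs between Sketch Size and Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Xu (2018) showed that a single sketch can precondition every gradient step in constrained linear regression. With CountSketch, their method uses order $d^2$ rows and $O(\log\frac1\epsilon)$ steps. We determine how far this can be improved. We give an algorithm that attains relative error $\epsilon$ with $T$ gradient steps and $O\big(\frac{d^2}{T+1}\epsilon^{-1/(T+1)}\big)$ rows, for all convex constraints at once, even when the sketched matrix is singular. For $T$ up to a constant fraction of $d$, we prove a matching lower bound for every randomized algorithm and every oblivious sketch with one nonzero per column. We also prove a nearly matching bound for a single unconstrained problem. At high precision with $\Theta(d^2)$ rows, the optimal number of steps is $\Theta(\min\{d,\log\frac1\epsilon/\log\log\frac1\epsilon\})$.

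## 1 Introduction

Constrained linear regression is the problem

$$f^*=\min_{x\in\mathcal W}f(x),\qquad f(x)=\|Ax-b\|_2^2,$$

where $A\in\mathbb R^{n\times d}$ has rank $d$ and $\mathcal W$ is nonempty, closed and convex. We seek $x\in\mathcal W$ with $f(x)\le(1+\epsilon)f^*$, at a cost independent of the condition number of $A$.

The Iterative Hessian Sketch (IHS) of Pilanci and Wainwright (2016) draws a new sketch at every step. The pwGradient method of Wang and Xu (2018) draws only one. Their experiments use CountSketch, which has one nonzero per column, with between $2.4d^2$ and $3.4d^2$ rows. CountSketch needs order $d^2$ rows to be a subspace embedding. However, an iterative solver also learns about $A$ from its gradients, so it may not need an embedding. We find the exact rate at which gradients can replace rows.

Write $s$ for the number of rows, $T$ for the number of gradient steps, and $\tau=T+1$. Our contributions are as follows.

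- We give an algorithm, pwSecant, that uses each gradient to repair the sketch. Its relative error is $(O(d^2/(s\tau)))^\tau$ once $s\tau$ exceeds a constant times $d^2$.
- We show that this is optimal, up to an absolute constant in $s$, among methods whose sketch serves all constraint sets at once, as that of pwGradient does.
- For a single unconstrained problem, we show that no finite approximation ratio is possible unless $s\tau=\Omega(d^2)$. We also determine the optimal sketch size up to constants for every fixed $T$, and for $\log\frac1\epsilon\le\tau\le cd$.

| Result | Constraints | Rows of one CountSketch |
|---|---|---|
| Sketch-and-solve, $T=0$ | none | $O(d^2+d/\epsilon)$ |
| pwGradient (Wang and Xu 2018) | all $\mathcal W$ | $O(d^2)$, with $T=O(\log\frac1\epsilon)$ |
| Preconditioned CG (Lacotte and Pilanci 2019) | none | $O(d^2\epsilon^{-1/T})$ |
| **Theorems 3 and 4** | all $\mathcal W$ | $\Theta(d^2\epsilon^{-1/\tau}/\tau)$ |
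| **Theorems 3 and 5**, fixed $T$ | none | $\Theta(d^2+d^2(d\epsilon)^{-1/\tau})$ |
| **Theorems 3 and 5**, $\tau\ge\log\frac1\epsilon$ | none | $\Theta(d^2/\tau)$ |

*Table 1: Sketch sizes for accuracy $\epsilon$. The second and third lines measure error relative to the initial gap. The lower bounds assume $\tau\le cd$.*

## 2 Related Work

CountSketch was introduced to regression by Clarkson and Woodruff (2013). Meng and Mahoney (2013) and Nelson and Nguyen (2013a) showed that $O(d^2)$ rows give a subspace embedding. Nelson and Nguyen (2013b) and Li and Liu (2022) proved matching lower bounds by counting collisions, as we do. Their bounds concern the embedding property and do not limit what a solver can do afterwards.

For iterative solvers, Cormode and Dickens (2019) analyzed IHS with CountSketch. Lacotte and Pilanci (2019, 2020) identified the best unconstrained methods among those confined to the span of the preconditioned gradients. The explicit CountSketch rates in these works require order $d^2$ rows.

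Our algorithm uses the Davidon–Fletcher–Powell (DFP) update. Its Frobenius-norm analysis goes back to Broyden, Dennis and Moré (1973). Rates of the form $(C/T)^T$ are known for conjugate gradients (Winther 1980; Kaporin 1994) and for quasi-Newton methods (Rodomanov and Nesterov 2022; Jin and Mokhtari 2023). We adapt this idea to allow convex constraints and a singular initial model, with no need for a good starting point.

Our lower bounds expose a rotation-invariant matrix one query at a time, as in Braverman et al. (2020). Lemma 9 follows the block Krylov approach of Chewi et al. (2023). See Dereziński, Epperly and Meyer (2026) and Shamir (2026) for recent lower bounds on linear systems. Those works give the algorithm no sketch. Here the algorithm sees almost every row of the input, and the input cannot depend on which rows stay hidden.

## 3 Preliminaries

Norms are Euclidean or spectral unless marked. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put

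$$Z=[A,b],\qquad H=Z^\top Z,\qquad z(x)=(x,-1),$$

so that $f(x)=z(x)^\top Hz(x)$.

### 3.1 Randomized Linear Algebra

A matrix $S\in\mathbb R^{s\times n}$ is *one-sparse* if each column has at most one nonzero. In a *CountSketch*, each column independently has a random sign in a uniformly random row. We use two standard facts.

**Lemma 1** (Nelson and Nguyen 2013a). *Let $S$ be a CountSketch, let $U$ have $r$ orthonormal columns, and let $E=U^\top S^\top SU-I$. Then $\mathbb E\|Ew\|^2\le(r+1)\|w\|^2/s$ for each fixed $w$, and $\mathbb E\|E\|_F^2\le r(r+1)/s$.*

Both bounds follow by summing $\operatorname{Var}\langle Sy,Sy'\rangle\le(\|y\|^2\|y'\|^2+\langle y,y'\rangle^2)/s$ over the columns of $U$.

**Lemma 2** (Davidson and Szarek 2001). *If $p\ge2q$, all singular values of a $p\times q$ standard Gaussian matrix lie in $[\sqrt p/5,\,2\sqrt p]$ with probability at least $1-2e^{-cp}$.*

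### 3.2 One-Sketch Methods

A *query* submits $q\in\mathbb R^{d+1}$ and receives $Hq$. For $q=z(x)$, this is equivalent to receiving $f(x)$ and $\nabla f(x)$.

**Definition.** An *$(s,T)$-method* draws a one-sparse $S\in\mathbb R^{s\times n}$ from any distribution that does not depend on the input. It receives $S$, $SZ$ and $\mathcal W$, makes $T$ adaptive queries, and outputs $\hat x$. It may use random bits and unlimited computation. It *succeeds* if $\hat x\in\mathcal W$ and $f(\hat x)\le(1+\epsilon)f^*$.

- It is *$\epsilon$-accurate for $\mathcal W$* if, for each $(A,b)$, it succeeds with probability at least $2/3$.
- It is *uniformly $\epsilon$-accurate* if, for each $(A,b)$, with probability at least $2/3$ it succeeds for all $\mathcal W$ simultaneously.

The model includes pwGradient, its momentum variants, and preconditioned conjugate gradients. The guarantee for pwGradient is uniform, since its success event involves only $S$ and $A$.

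## 4 A Self-Correcting Preconditioner

### 4.1 Main Idea

With fewer than $d^2$ rows, the sketch may lose some directions entirely. Its total squared error, however, is only $O(d^2/s)$. We repeatedly minimize the sketched objective, query the minimizer, and make the model exact in that direction. Each step either reduces the optimization error substantially or removes a substantial amount of the sketch error.

### 4.2 Algorithm

**Algorithm 1: pwSecant**

1. Draw a CountSketch $S$. Set $B_0=(SZ)^\top SZ$ and $\Phi=36d^2/s$.
2. For $t=1,\dots,T$:
   - If the leading $d\times d$ block of $B_{t-1}$ has a null vector $x\ne0$, set $z_t=(x,0)$ and call this a *null step*. Otherwise set $x_t=\arg\min_{x\in\mathcal W}z(x)^\top B_{t-1}z(x)$ and $z_t=z(x_t)$.
   - Query $Hz_t$. Set $p=z_t-\sum_{j<t}(y_j^\top z_t)p_j$ and $y=Hz_t-\sum_{j<t}(y_j^\top z_t)y_j$.
   - If $p^\top y=0$, return $x_t$. Otherwise set $(p_t,y_t)=(p,y)/\sqrt{p^\top y}$ and
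   $$B_t=(I-y_tp_t^\top)B_{t-1}(I-p_ty_t^\top)+y_ty_t^\top.$$
3. If $\Phi\le\frac14$, return the minimizer $x_\tau$ of $z(x)^\top B_Tz(x)$ over $\mathcal W$. Otherwise return the $x_t$ with the least value of $f$.

As in pwGradient, an iteration costs one gradient, one quadratic program over $\mathcal W$, and $\operatorname{poly}(d)$ arithmetic.

**Theorem 3.** *Let $0<\epsilon<1$ and $T\ge0$.*

*(a) If $s\ge576\,d^2\epsilon^{-1/\tau}/\tau$, then pwSecant is uniformly $\epsilon$-accurate.*

*(b) If $s\ge144\,d^2\max\{1,(d\epsilon)^{-1/\tau}\}$, then it is $\epsilon$-accurate for each fixed $\mathcal W$.*

All proofs are in the appendix.

## 5 Lower Bounds

### 5.1 Main Idea

Place $m\approx\sqrt{s\tau}$ Gaussian rows at random positions. About $\tau$ pairs collide, so about $\tau$ combinations of rows are invisible in the sketch. Each has leverage about $\theta=d/m$. We show that a query reduces the error, measured in norm, by no more than a factor of order $\theta$.

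The difficulty is that the hidden rows are nearly orthogonal and have nearly equal norms. Their spectrum is therefore clustered, which favors Krylov methods. We overcome this in two ways. The first uses an affine constraint that is oblique to the hidden rows, and loses only constants. The second uses rows of several variances and needs no constraint.

### 5.2 Sketch Size

In both theorems, $0<\epsilon<1$, $\tau\le cd$ and $n\ge Cd^2(s+d)$.

**Theorem 4.** *Every uniformly $\epsilon$-accurate $(s,T)$-method has*
$$s\ge c\,\frac{d^2}{\tau}\,\epsilon^{-1/\tau}.$$
*This holds even if $\mathcal W$ ranges only over affine subspaces.*

**Theorem 5.** *Every $(s,T)$-method that is $\epsilon$-accurate for $\mathcal W=\mathbb R^d$ has*
$$\text{(a)}\quad s\ge c\,\frac{d^2}{\tau},\qquad\qquad\text{(b)}\quad s\ge c\,\frac{d^2}{\tau^5}\,(d\epsilon)^{-1/\tau}.$$
*Part (a) holds for every finite $\epsilon$.*

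The hard constraint in Theorem 4 depends on the sketch, which a uniform guarantee permits. In Theorem 5, the whole input is independent of the sketch.

### 5.3 Iteration Complexity

**Corollary 6.** *Let $\epsilon\le\frac12$, $\ell=\ln\frac1\epsilon$ and $n\ge Cd^2(s+d)$. The least $\tau$ for which a uniformly $\epsilon$-accurate $(s,T)$-method exists is*
$$\Theta\left(\min\left\{d,\ 1+\frac{\ell}{\ln(1+s\ell/d^2)}\right\}\right).\tag{1}$$
*For $\epsilon\le d^{-2}$, the same formula holds for $\mathcal W=\mathbb R^d$ alone, unless $d^2/\ell<s<d^2/\sqrt\ell$. In that window it holds up to a factor $O(\log\ell)$.*

At $s=\Theta(d^2)$, the $O(\log\frac1\epsilon)$ bound for pwGradient can thus be improved by a factor $\log\log\frac1\epsilon$. It cannot be improved further until the trivial bound $O(d)$ takes over.

The results also limit the principle that one sketch suffices. A sketch with $O(\log d)$ nonzeros per column is a subspace embedding with $O(d\log d)$ rows (Cohen 2016), so $O(\log\frac1\epsilon)$ gradients suffice with it. With one CountSketch of the same size, every algorithm needs $\Omega(d/\log d)$ gradients.

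## 6 Conclusion

For a CountSketch that must serve all convex constraints, the optimal size with $T$ gradients is $\Theta(d^2\epsilon^{-1/\tau}/\tau)$. For a single unconstrained problem, our bounds match for fixed $T$ and for $\tau\ge\log\frac1\epsilon$. Between these regimes a factor polynomial in $\tau$ remains open. The analysis assumes exact arithmetic, and the lower bounds do not cover methods that read individual rows after sketching.

## Appendix A: Proof of Theorem 3

Write $Z=UR$, where $U$ has $r\le d+1$ orthonormal columns and $R$ has full row rank. Let $E_0=U^\top S^\top SU-I$. By Lemma 1 and Markov's inequality, $\|E_0\|_F^2\le\Phi$ with probability at least $5/6$. This event does not involve $\mathcal W$, and we assume that it holds.

**The sketch error.** Since $H=R^\top R$, the vectors $u_t=Rp_t$ are the Gram–Schmidt orthonormalization of $w_t=Rz_t$, and $y_t=R^\top u_t$. By induction,
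$$B_t=R^\top(I+E_t)R,\qquad E_t=(I-u_tu_t^\top)E_{t-1}(I-u_tu_t^\top).$$
Moreover $I+E_t\succeq0$, and $E_tu_j=0$ for $j\le t$. Put $\gamma_t=\|E_{t-1}u_t\|$. Then $\|E_t\|_F^2\le\|E_{t-1}\|_F^2-\gamma_t^2$, so $\sum_t\gamma_t^2\le\Phi$. The AM–GM inequality gives
$$\prod_{j\le t}\gamma_j^2\le(\Phi/t)^t.\tag{2}$$
At a null step, $w_t\ne0$ and $E_{t-1}w_t=-w_t$. Hence $w_t$ is orthogonal to the earlier $u_j$, the algorithm does not stop, and $\gamma_t=1$.

**The optimization error.** Let $x^*$ be optimal and $w^*=Rz(x^*)$. Put $\Delta_t=\sqrt{f(x_t)-f^*}$, with $\Delta_t=\infty$ at null steps, and let
$$\mu_t=\min\{\sqrt{f^*},\Delta_1,\dots,\Delta_t\}.$$
Consider a non-null step. Optimality of $x^*$ gives $\langle w^*,w_t-w^*\rangle\ge0$, so $\|w_t-w^*\|\le\Delta_t$. Optimality of $x_t$ gives $\langle(I+E_{t-1})w_t,w_t-w^*\rangle\le0$. Therefore
$$\begin{aligned}\Delta_t^2&=2\langle w_t,w_t-w^*\rangle-\|w_t-w^*\|^2\\&\le2\|E_{t-1}w_t\|\,\|w_t-w^*\|-\|w_t-w^*\|^2\le\|E_{t-1}w_t\|^2.\end{aligned}\tag{3}$$
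If the algorithm stops early, then $E_{t-1}w_t=0$ and $x_t$ is optimal. Assume that it does not stop early.

The span of the earlier $w_j$ contains $0$ and each of these vectors, so its distance from $w^*$ is at most $\mu_{t-1}$. Since $E_{t-1}$ vanishes on this span, (3) gives $\Delta_t\le\gamma_t(\Delta_t+\mu_{t-1})$. Hence
$$\Delta_t\le2\gamma_t\mu_{t-1}\quad\text{whenever }\gamma_t\le\tfrac12.\tag{4}$$
It follows that $\mu_t\le2\gamma_t\mu_{t-1}$ at every step, since this is trivial when $\gamma_t>\frac12$.

**Part (a).** The hypothesis says $(16\Phi/\tau)^\tau\le\epsilon$.

If $\Phi\le\frac14$, define $\gamma_\tau$ as though step $\tau$ were completed. All $\gamma_t\le\frac12$, so (2) and (4) give $\Delta_\tau^2\le(4\Phi/\tau)^\tau f^*\le\epsilon f^*$.

If $\Phi>\frac14$, then $\tau>16\Phi>4$ and $T\ge\tau/2>8\Phi$. Some $t\le T$ therefore has $\gamma_t<\frac12$, and so $\Delta_t\le\sqrt{f^*}$ by (4). Thus the returned point has gap $\mu_T^2$, and
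$$\mu_T^2\le(8\Phi/\tau)^{\tau-1}f^*\le(16\Phi/\tau)^\tau f^*\le\epsilon f^*.$$
The middle step uses $\tau/(8\Phi)\le2^\tau$.

**Part (b).** Now $\Phi\le\frac14$ and $w^*$ is fixed. By Lemma 1, $\|E_0w^*\|^2\le\Phi f^*/(2d)$ with probability at least $5/6$. By (3), $\Delta_1\le\|E_0w^*\|+\Delta_1/2$, so $\Delta_1^2\le2\Phi f^*/d$. Applying (4) with $\gamma_t^2\le\Phi$ gives $\Delta_\tau^2\le(4\Phi)^\tau f^*/d\le\epsilon f^*$. Both events hold together with probability at least $2/3$. ∎

## Appendix B: Lemmas for the Lower Bounds

**Lemma 7.** *Fix a one-sparse $S$ with $s$ rows, and draw $m\ge C(\sqrt{sk}+k)$ of its columns independently and uniformly, where $k\ge1$. With probability at least $1-0.01e^{-k}$, the resulting matrix has nullity at least $k$.*

*Proof.* The *bucket* of a column is the row of its nonzero, or row 1 for a zero column. The nullity is at least the number of draws that repeat an earlier bucket. We may assume that $m$ is even.

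Call a bucket *heavy* if its probability is at least $1/(2s)$. Heavy buckets have total probability at least $1/2$. By Chernoff's bound, at least $m/8$ of the first $m/2$ draws are heavy, except with probability $e^{-cm}$. These draws either contain $m/16\ge k$ repeats, or occupy buckets of total probability at least $m/(32s)$. In the second case, the remaining draws contain at least $m^2/(128s)\ge k$ repeats, except with probability $e^{-cm^2/s}$. Take $C$ large. ∎

The next two lemmas share a setting. We are given $\theta\in(0,1]$, a vector $v\ne0$, and a matrix $N\succeq0$ whose nonzero eigenvalues lie in $[c\theta,C\theta]$. A deterministic procedure makes $\tau$ adaptive products with a random matrix $\Omega$. The last product is with a vector $u$. Put
$$J=I+N\Omega,\qquad\delta=\operatorname{dist}(v,\mathbb R\,Ju)/\|v\|.$$
We always have $\|\Omega\|\le3$, so $\|J\|\le C$.

For any vectors $b_1,\dots,b_j$, computing the volume spanned by $v,b_1,\dots,b_j$ in two orders gives
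$$\operatorname{dist}(v,\operatorname{span}\{b_i\})\prod_i\|b_i\|\ \ge\ \|v\|\prod_i\operatorname{dist}\big(b_i,\operatorname{span}\{v,b_1,\dots,b_{i-1}\}\big).\tag{5}$$

**Lemma 8.** *Let $k\ge16\tau$. Suppose that $\Omega$ is a uniformly random rank-$k$ orthogonal projection on $\mathbb R^{2k}$ and that $N$ has rank $k$. Then $\delta\ge(c\theta)^\tau$ with probability at least $0.9$.*

*Proof.* Let $\mathcal X_t$ be the span of the first $t$ queries and answers. It is invariant under $\Omega$, and $\Omega$ is known on it. We may therefore take each query $q_t$ to be a unit vector orthogonal to $\mathcal X_{t-1}$, with $u\in\mathcal X_\tau$.

Rotations that fix $\mathcal X_{t-1}$ pointwise preserve the past. Given the past, $\Omega$ therefore acts on $\mathcal X_{t-1}^\perp$ as a uniform projection of rank $\nu=k-t+1$ in dimension $2\nu$. Put $\mathcal X'=\mathcal X_{t-1}+\mathbb Rq_t$. Then
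$$\Omega q_t=\beta q_t+\eta o_t,\qquad\Omega o_t=\eta q_t+(1-\beta)o_t,\qquad\eta=\sqrt{\beta(1-\beta)},$$
where $\beta\sim\mathrm{Beta}(\nu/2,\nu/2)$ and $o_t$ is a uniform unit vector orthogonal to $\mathcal X'$. The pairs $q_t,o_t$ form an orthonormal basis of $\mathcal X_\tau$. We apply (5) to their images under $J$.

Let $\mathcal F=\mathbb Rv+\mathcal X'+N\mathcal X'$. It is determined by the past, has dimension less than $4\tau$, and contains $v$ and $J\mathcal X_{t-1}$. Modulo $\mathcal F$,
$$Jq_t\equiv\eta No_t,\qquad Jo_t\equiv o_t+(1-\beta)No_t.$$
Generate $o_t$ by projecting a standard Gaussian $g\in\mathbb R^{2k}$ onto $\mathcal X'^\perp$ and normalizing. The two factors that step $t$ contributes to the right side of (5) then have product at least
$$\pi_t=\eta\,h_1h_2/\|g\|^2,\qquad h_1=\operatorname{dist}(Ng,\mathcal F),\quad h_2=\operatorname{dist}(g,\mathcal F+\mathbb RNg).$$

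Both $\operatorname{range}N\cap\mathcal F^\perp$ and $\ker N\cap\mathcal F^\perp$ have dimension at least $k-4\tau\ge3k/4$. Projecting $Ng$ onto the first and $g$ onto the second shows that $h_1/(c\theta)$ and $h_2$ each stochastically dominate $\chi_{k-4\tau}$. We have $\mathbb E\chi_j^{-2}=1/(j-2)$ and $\mathbb E\eta^{-2}=4(\nu-1)/(\nu-2)$. Hence the four variables
$$1/\eta,\qquad\theta\sqrt k/h_1,\qquad\sqrt k/h_2,\qquad\|g\|^2/k$$
have conditional second moments at most $C$.

Their product is $\theta/\pi_t$, so AM–GM gives $\mathbb E[(\theta/\pi_t)^{1/2}\mid\text{past}]\le C$. By iterated expectation and Markov's inequality, $\prod_t\pi_t\ge(c\theta)^\tau$ with probability at least $0.9$. Now use (5) and $\|J\|\le C$. ∎

**Lemma 9.** *Let $L=\tau+1$, $k\ge C\tau$ and $\lambda_l=\cos\frac{(2l-1)\pi}{2L}$. Put $\Lambda=\operatorname{diag}(\lambda_1I_k,\dots,\lambda_LI_k)$. Suppose that $\Omega=O^\top(2I+\Lambda)O$ for a Haar orthogonal $O$, and that $N$ is invertible. Then $\delta\ge(c\theta/\tau)^\tau$ with probability at least $0.9$.*

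*Proof.* We may take the queries $q_1,\dots,q_\tau$ to be orthonormal, with $u$ in their span. We expose $O$ gradually. First evaluate $ON^{-1}v$. At step $t$, evaluate $w_t=Oq_t$ and $ON^{-1}q_t$, and then $O^\top\Lambda w_t$. This determines $\Omega q_t$.

At any time, $O$ is known on a subspace $\mathcal X$ and is a uniform isometry from $\mathcal X^\perp$ to $(O\mathcal X)^\perp$. Each of the $2\tau+1$ evaluations of $O$ can thus be generated by projecting and rescaling a fresh standard Gaussian $g_i$. Its result lies in $O\mathcal X+\mathbb Rg_i$. The evaluation of $O^\top$ at step $t$ adds only $\Lambda w_t$ to $O\mathcal X$. With $\mathcal G=\operatorname{span}\{g_i\}$, it follows that
$$ON^{-1}v,\ \ w_j,\ \ ON^{-1}q_j\ \in\ \mathcal Y_t:=\mathcal G+\operatorname{span}\{\Lambda w_i:i<t\}\qquad(j\le t).\tag{6}$$

Since $ON^{-1}Jq_t=ON^{-1}q_t+2w_t+\Lambda w_t$, we obtain
$$\operatorname{dist}\big(Jq_t,\operatorname{span}\{v,Jq_1,\dots,Jq_{t-1}\}\big)\ge c\theta\operatorname{dist}(\Lambda w_t,\mathcal Y_t).$$
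The product over $t$ of the distances on the right is the volume spanned by the projections of the $\Lambda w_t$ onto $\mathcal G^\perp$. The $w_t$ are orthonormal. By (5), it therefore suffices to prove
$$\operatorname{dist}(\Lambda w,\mathcal G)\ge\|w\|/(20\tau)\quad\text{for all }w\in\operatorname{span}\{w_t\}.\tag{7}$$

By Lemma 2, with probability at least $0.9$, all $L$ row blocks of $[g_1,\dots,g_{2\tau+1}]$ have singular values in $[\sqrt k/5,2\sqrt k]$. On this event, every vector $P=(P_i)$ of polynomials satisfies
$$\tfrac15|P|\le\Big\|\sum_iP_i(\Lambda)g_i\Big\|\le2|P|,\qquad|P|^2:=k\sum_l\|P(\lambda_l)\|^2.\tag{8}$$
By (6) and induction, $w=\sum_iP_i(\Lambda)g_i$ for some $P$ of degree less than $\tau$. Each element of $\Lambda w+\mathcal G$ corresponds to a polynomial $Q(\lambda)=\lambda P(\lambda)+\text{constant}$.

Expand $P=\alpha_0/2+\sum_{j\ge1}\alpha_j\mathsf T_j$ in Chebyshev polynomials. For $j\ge1$, the $j$-th coefficient of $Q$ is $\beta_j=(\alpha_{j-1}+\alpha_{j+1})/2$. Hence $\alpha_j=2(\beta_{j+1}-\beta_{j+3}+\cdots)$, and the triangle inequality gives
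$$\sum_{j\ge0}\|\alpha_j\|^2\le4\tau^2\sum_{j\ge1}\|\beta_j\|^2.$$
The polynomials $\mathsf T_0,\dots,\mathsf T_\tau$ are orthogonal on the nodes $\lambda_l$, with squared norm $L$ for $\mathsf T_0$ and $L/2$ for the others. So $|P|\le2\tau|Q|$, and (8) gives (7). ∎

## Appendix C: Proofs of the Lower Bounds

### The hard inputs

Take $L$ classes of $m$ independent rows each. Rows of class $l$ have law $\mathcal N(0,\rho_lI_{d+1})$, with $\rho_l\in[1,3]$. Place them in $Z$ at independent uniform positions, and set the other rows to zero. In every case below $(Lm)^2\le Cd^2(s+d)$, so the positions are distinct with probability at least $0.99$. If they are not, use any fixed valid input. This distribution is independent of $S$.

Suppose that $m\ge C(\sqrt{sk}+k)$ and $k\ge L$. By Lemma 7, with probability at least $0.99$ the columns of $S$ belonging to each class have nullity at least $k$. Condition on $S$, on such positions, and on the method's random bits.

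Within each class, apply an orthogonal change of rows whose first $k$ basis vectors lie in this kernel. The new rows are again independent Gaussians. Call the first $k$ rows of each class *hidden* and the others *visible*. Then
$$H=H_0+G^\top DG,\qquad D=\operatorname{diag}(\rho_1I_k,\dots,\rho_LI_k).\tag{9}$$
Both $H_0$ and $SZ$ are functions of the visible rows. The matrix $G\in\mathbb R^{Lk\times(d+1)}$ is standard Gaussian and independent of them. We give the visible rows to the method.

### Proof of Theorem 5(a)

Suppose that $s\tau<cd^2$ for a small $c$. Since also $\tau\le cd$, we may take $L=1$, $\rho_1=1$, $m=d$ and $k=\tau$. Almost surely $f^*=0$, so success requires $Gz(\hat x)=0$.

Treat $z(\hat x)$ as a last query, and orthonormalize the queries to get $q_1,\dots,q_\tau$. Let $\mathcal Q_t$ be the span of the first $t$. Answer query $t$ by revealing $Gq_t$ and then $G^\top(Gq_t)$. These are adaptively chosen linear observations of $G$. Given the past, the block of $G$ from $\mathcal Q_{t-1}^\perp$ to $(G\mathcal Q_{t-1})^\perp$ is therefore still standard Gaussian.

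Since $t\le k$, almost surely $Gq_t\notin G\mathcal Q_{t-1}$. So $G$ is injective on $\mathcal Q_\tau$, which contains $z(\hat x)\ne0$. The method thus fails with probability at least $0.98$, a contradiction. ∎

### Reduction to Lemmas 8 and 9

From now on $\tau\le k\le d+1$, and we take $m=\lceil C(\sqrt{sk}+d)\rceil$. A uniformly accurate method is accurate for $\mathbb R^d$, so Theorem 5(a) applies in both remaining proofs. It gives $m\le C\sqrt{sk}$. Put $\theta=d/(Lm)$, so that
$$1\ge\theta^2\ge\frac{c\,d^2}{L^2sk}.\tag{10}$$
By Lemma 2, the eigenvalues of $H_0$ lie in $[cLm,CLm]$ with probability at least $0.99$.

We may append independent Gaussian rows to $G$, and zeros to $D$, without changing (9). Let $K$ be the resulting number of rows. Draw an independent Haar matrix $O\in\mathbb R^{K\times K}$, and set
$$Y=O^\top G,\qquad\Omega=O^\top DO.$$
Then $Y$ is standard Gaussian and independent of $O$, and $H=H_0+Y^\top\Omega Y$. Give $Y$ to the method as well, and condition on $Y$ and the visible rows. Each query can now be answered with one product with $\Omega$. We add a last product with $u=Yz(\hat x)$.

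Let $V$ be a matrix with orthonormal columns that is determined by $Y$, and take
$$\mathcal W=\{x:z(x)\in\operatorname{range}V\}.$$
Put $a=V^\top e_{d+1}$, $X=YV$, $M_0=V^\top H_0V$ and $M=M_0+X^\top\Omega X$. In each application, $a\ne0$ almost surely, and with probability at least $0.99$ the matrix $X$ has full rank and singular values in $[c\sqrt d,C\sqrt d]$. Then $M$ and $M_0$ have bounded condition numbers. Define
$$N=XM_0^{-1}X^\top,\qquad v=XM_0^{-1}a.$$
The nonzero eigenvalues of $N$ lie in $[c\theta,C\theta]$, as Appendix B requires.

Writing $z(x)=V\xi$, the problem is to minimize $\xi^\top M\xi$ subject to $a^\top\xi=-1$. Its optimal value is $f^*=1/(a^\top M^{-1}a)$, attained at $\xi^*=-f^*M^{-1}a$. For a feasible output $z(\hat x)=V\xi$, put $r=a+M\xi/f^*$. Since $M(\xi-\xi^*)=f^*r$, we have
$$\frac{f(\hat x)-f^*}{f^*}=\frac{r^\top M^{-1}r}{a^\top M^{-1}a}\ge c\,\frac{\|r\|^2}{\|a\|^2}.$$
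Also $XM_0^{-1}r=v+Ju/f^*$, which has norm at least $\delta\|v\|$. Using $\|M_0^{-1}\|\,\|a\|\le C\|M_0^{-1}a\|$, we conclude that success implies
$$\epsilon\ge c\,\omega^2\delta^2,\qquad\omega=\frac{\|v\|}{\|X\|\,\|M_0^{-1}a\|}.\tag{11}$$
In each application the exceptional events have total probability at most $0.15$. Hence some successful run avoids all of them.

### Proof of Theorem 4

Take $L=1$, $\rho_1=1$ and any $k$ with $16\tau\le k\le d+1$. Append $k$ rows, so that $K=2k$ and $\Omega$ is a uniform rank-$k$ projection. Let $V$ consist of the top $k$ right singular vectors of $Y$. Its range is uniformly distributed, so $a\ne0$ almost surely.

The matrix $Y$ has a submatrix with one side $k$ and the other side $\max\{2k,d+1\}$. By Lemma 2 and interlacing, the $k$-th singular value of $Y$ is at least $c\sqrt d$. Also $\|Y\|\le C\sqrt d$. These bounds hold with probability at least $0.99$, because $\tau\le cd$ forces $d$ to be large.

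Thus $X$ has full column rank and bounded condition number. It follows that $N$ has rank $k$ and $\omega\ge c$. Lemma 8, (10) and (11) give
$$\epsilon\ge\Big(\frac{c\,d^2}{sk}\Big)^\tau.\tag{12}$$
Taking $k=16\tau$ proves the theorem. ∎

### Proof of Theorem 5(b)

Let $L=\tau+1$ and $k=\lceil C\tau\rceil$, as in Lemma 9.

First suppose that $2Lk\le d+1$. Take $\rho_l=2+\lambda_l$, append no rows, and let $V=I$. Then $\mathcal W=\mathbb R^d$ and $X=Y$. By Lemma 2, $X$ has full row rank and singular values of order $\sqrt d$, so $N$ is invertible.

Since $Y$ is independent of $H_0$, the ratio $\|v\|/\|M_0^{-1}a\|$ has law $\chi_K$. Hence $\omega\ge c/\sqrt d$, except with probability $0.01$. Lemma 9, (10) and (11) give
$$\epsilon\ge\frac cd\Big(\frac{c\,\theta}{\tau}\Big)^{2\tau}\ge\frac1d\Big(\frac{c\,d^2}{s\tau^5}\Big)^\tau,$$
which is the claim.

Otherwise $\tau^2\ge cd$. Use the proof of Theorem 4 with $k=d+1$. Now $V$ is square, so again $\mathcal W=\mathbb R^d$. Inequality (12) gives $s\ge cd\,\epsilon^{-1/\tau}\ge c\,d^2\tau^{-2}\epsilon^{-1/\tau}$, which implies the claim. ∎

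### Proof of Corollary 6

The matrix $H$ is determined by $d+1$ queries, which gives the bound $O(d)$. Put $\phi=d^2/s$. By Theorems 3 and 4, the condition $\tau\ln(\tau/(C\phi))\ge\ell$ is sufficient, and $\tau\ln(\tau/(c\phi))\ge\ell$ is necessary when $\tau\le cd$.

The solution of $x\ln(x/\phi)=\ell$ is $x=\ell/w$, where $we^w=\ell/\phi$. Since $e^w\le1+we^w\le e^{2w}$, we have $w=\Theta(\ln(1+\ell/\phi))$. Rescaling $\phi$ by a constant changes this by only a constant factor. This proves (1).

Now let $\mathcal W=\mathbb R^d$, $\epsilon\le d^{-2}$ and $\tau\le cd$. If $\phi\ge\ell$, then (1) is $O(1+\phi)$, and Theorem 5(a) matches it. If $\phi<\ell$, then (1) is $O(\ell)$, so we may assume $\tau\le\ell$. Since $\ln\frac1{d\epsilon}\ge\ell/2$, Theorem 5(b) gives
$$\tau\ge\frac{\ell/2}{\ln(1+\ell/\phi)+4\ln\ell+C}.$$
This matches (1) when $\phi\le\sqrt\ell$, and is within a factor $O(\log\ell)$ of it otherwise. ∎
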